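\documentclass[12pt]{article}
\usepackage[textwidth=6in,top=1.2in,bottom=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pr}{\operatorname{pr}}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title{Learning curves and the exact second-order minimax risk of a counterfactual mean in randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selective machine learning trains candidate learners on part of a sample, picks one for each nuisance function, and averages a doubly robust estimator over random splits. We ask how much better any estimator could do with the same learners. We study a counterfactual mean when the treatment probability $\pi$ is a known constant, outcomes are recorded in both arms, and variances are bounded. Suppose that an outcome learner trained on $un$ of the $n$ observations has mean squared error at most $\epsilon_n/r(u)$, except on a vanishing initial range of $u$, where $r$ is continuous and $1/n\ll\epsilon_n\ll1$. We show that, for the least favorable such learner, $n$ times the minimax risk exceeds the efficiency bound by $\{1+o(1)\}(1-\pi)\epsilon_n/\{\pi I(r)\}$. Here $I(r)$ is the infimum of the areas under polynomials that have nonnegative coefficients and lie above $r$. The lower bound covers all estimators, and a weighted average over training sizes attains it. For an error bound $cm^{-\beta}$ at training size $m$, with $0<\beta<1$, we find the minimax risk up to $O(n^{-2})$. Finally, with $L$ learners, committing to one learner or to one training size can multiply the worst-case second-order term by a factor arbitrarily close to $L$.
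\end{abstract}

\noindent{\bf keywords}
Cross-validation, Doubly Robust, Learning Curve, Minimax Lower Bound, Model Selection, Second-order Efficiency

\section{Introduction}\label{sec:intro}

Doubly robust estimating functions \citep{rrz} allow nuisance functions to be estimated by generic machine learning, provided that training and evaluation use different observations \citep{dml}. \citet{ctt} proposed to choose among candidate learners with the target functional in mind. They train every candidate on a random part of the sample, select a pair by a mixed-minimax pseudo-risk, and average the resulting estimator over splits. Their theory concerns bias, and it compares the selector with an oracle that receives the same training samples. This leaves open how far one could go by giving the learners more data, by using several training sizes, or by abandoning split averages altogether.

Structure-agnostic minimax theory is a natural framework for this question, since it assumes only that the learners have a stated accuracy. \citet{bkw} and \citet{js} showed that first-order estimators are rate optimal given fixed pilot estimates. \citet{gycf}, \citet{gu} and \citet{hs} obtained sharp rates when approximation error and stochastic error are specified separately. These results hold up to constant factors. When the propensity score is known, the rate is $n^{-1/2}$ whatever the outcome learner, so rates say nothing about how the learner should be used. Exact second-order minimax constants do answer such questions, but those we know of rest on smoothness assumptions; see \citet{dgt} and the references there.

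Results on particular estimators suggest training on as many observations as possible. Under conditions on the design or the learner, the variance of an adjusted estimator in a randomized experiment is governed by prediction error \citep{wdtt,wg}. Under a stochastic expansion of the learner, leave-one-out cross-fitting has the best higher-order behavior \citep{velez}. Without such conditions, dependence between folds can matter \citep{jmss,fava26}, and central limit theorems for split averages commonly assume that the learner is stable or convergent \citep{bayle,fava25}. \citet{nuw} construct learners for which multi-fold cross-validation is no better than one hold-out sample, up to a constant. These negative results concern specific resampling schemes, and a different estimator might avoid the loss.

In this paper, we determine what every estimator must lose. We work in the running example of \citet{ctt}, the counterfactual mean, with a known constant treatment probability $\pi$, outcomes recorded in both arms, and bounded variances. The learner is described by a bound $\epsilon_n/r(u)$ on its mean squared error at training fraction $u$. For continuous $r$, and under the scale conditions of Assumption~\ref{as:curve}, the minimax risk for the least favorable learner is
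\begin{equation}\label{eq:main}
\frac1n\left[V_0+\frac{1-\pi}{\pi}\,\frac{\epsilon_n}{I(r)}\{1+o(1)\}\right],
\qquad
I(r)=\inf_{f\in\cF,\ f\ge r}\int_0^1f(u)\,du .
\end{equation}
Here $V_0$ is the efficiency bound and $\cF$ is the set of polynomials with nonnegative coefficients. Thus the full-sample precision $r(1)$ does not determine what a learner is worth. For nondecreasing $r$, the area under the whole curve determines $I(r)$ within a factor $\mathrm e$. In the same model, the formula shows that a method which trains at one prespecified sample size can miss the optimal second-order term by an arbitrarily large factor, whatever its selection criterion.

Our main contribution is the lower bound. For each polynomial in $\cF$ with a large enough constant term, we construct a learner whose precision follows that polynomial, in an experiment where only the integral of the polynomial is available for estimating the functional. The construction uses secret sharing \citep{shamir} in its elementary additive form. The idea of using encryption to control what a statistical procedure can see is borrowed from lower bounds in adaptive data analysis \citep{hu}, and the last step is the van Trees argument \citep{gl}. The upper bound is a short calculation with the Hoeffding decomposition \citep{es}, a tool also used for cross-fold covariances in \citet{onemore}. The estimators that attain it include random half splits, and order-averaged weighted versions of progressive validation \citep{bkl,lv}, as special cases. All proofs are in the Appendix.

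\section{A model defined by learning curves}\label{sec:model}

Let $O_i=(X_i,A_i,Y_i)$, $i=1,\ldots,n$, be independent draws from a law $P$, with $X\in[0,1]$. The observed outcome is $Y=Y^{A}$, where $Y^0$ and $Y^1$ are real potential outcomes. The target is $\psi(P)=E(Y^1)$, and the outcome regression is $b(x)=E(Y^1\mid X=x)$. Fix $\pi\in(0,1)$ and $v,\sigma^2>0$.

\begin{assumption}\label{as:model}
The treatment $A$ is Bernoulli with known mean $\pi$ and is independent of $(X,Y^0,Y^1)$. Moreover, $\var\{b(X)\}\le v$ and $E\{\var(Y^1\mid X)\}\le\sigma^2$.
\end{assumption}

Write $\xi=A/\pi-1$ and $\gamma=E(\xi^2)=(1-\pi)/\pi$. At the true propensity score and a working regression $\widetilde b$, the doubly robust estimating function is
\begin{equation}\label{eq:H}
H(\widetilde b)=\widetilde b(X)+\frac A\pi\{Y-\widetilde b(X)\}=H(b)+\xi\{b(X)-\widetilde b(X)\}.
\end{equation}
The efficiency bound at $P$ is $V(P)=\var\{H(b)\}=\var\{b(X)\}+E\{\var(Y^1\mid X)\}/\pi$ \citep{hahn}. Its largest value under Assumption~\ref{as:model} is $V_0=v+\sigma^2/\pi$.

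A \emph{learner} $\cL$ consists of one measurable map $(o_1,\ldots,o_m,x)\mapsto\widehat b_m(x)$ for each training size $m\ge0$. Any tuning, stacking or selection carried out within the training sample counts as part of the learner. Its learning curve is
\[
e_m(P)=E\big[\{\widehat b_m(X)-b(X)\}^2\big],
\]
where the expectation is over the training sample and an independent $X$. Given bounds $\bar e=(\bar e_0,\ldots,\bar e_n)$ in $(0,\infty]$, let $\cM(\cL,\bar e)$ be the set of laws that satisfy Assumption~\ref{as:model} and $e_m(P)\le\bar e_m$ for every $m\le n$. We study
\[
R_n(\bar e)=\sup_{\cL}\ \inf_{\widetilde\psi}\ \sup_{P\in\cM(\cL,\bar e)}E_P\big[\{\widetilde\psi-\psi(P)\}^2\big],
\]
where an empty supremum is zero. The estimator $\widetilde\psi$ is any measurable function of the sample. It is chosen after the learner, so it may inspect the learner's code and run it on any input. It also knows $\pi$, $v$, $\sigma^2$ and $\bar e$.

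For asymptotic statements we separate the scale of the curve from its shape.

\begin{assumption}\label{as:curve}
The function $r:[0,1]\to[0,\infty)$ is continuous and not identically zero. For integers $m_n$ with $m_n/n\to0$ and $m_n\epsilon_n\to\infty$,
\[
\bar e_m=\epsilon_n/r(m/n)\quad(m_n\le m\le n),\qquad \bar e_m=\infty\quad(m<m_n).
\]
In addition, either (a) $\epsilon_n\to0$, or (b) $\epsilon_n=1$ for all $n$ and $r(0)\ge1/v$.
\end{assumption}

We call $r$ the precision curve; a value $r(u)=0$ means that nothing is promised at that size. Case (a) describes a consistent learner with a slower than parametric rate. Case (b) describes a learner whose error does not vanish, as when the dimension is proportional to $n$. The cutoff $m_n$ leaves the learner enough observations to estimate an intercept.

\section{Challenges of training on the whole sample}\label{sec:challenge}

Consider the leave-one-out estimator, and let $g_i=\xi_i\{b(X_i)-\widehat b_{-i}(X_i)\}$, where $\widehat b_{-i}$ is trained without $O_i$. If the learner is symmetric in its inputs, then $n$ times the variance of this estimator equals
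\[
V(P)+\gamma e_{n-1}(P)+(n-1)E(g_1g_2).
\]
One would like to drop the last term. It is easy to make this term large by having the learner add a function of the treatment indicators to its predictions. Such an example says little about other estimators, because an analyst who reads the code can subtract the added function. For a minimax lower bound, the troublesome dependence must be the very source of the learner's accuracy.

The following informal picture motivates our construction. Suppose that any two units $i$ and $j$, when observed together, disclose
\[
b(X_i)\xi_j-W_{ij}\qquad\text{and}\qquad b(X_j)\xi_i-W_{ij},
\]
with the same Gaussian noise $W_{ij}$ in both. A learner with $m$ training units then has $m$ independent measurements of $b$ at a new unit, so its precision grows linearly in $m$. Now subtract $h\xi_i$ from every $b(X_i)$ and $h\xi_i\xi_j$ from every $W_{ij}$. None of the disclosed numbers changes, and by \eqref{eq:H} this is exactly the direction of error that affects the functional. The leave-one-out fits use $n(n-1)$ measurements, but only $n(n-1)/2$ noise variables carry information about $h$.

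With groups of $d$ units in place of pairs, the precision grows like $u^{d-1}$ and each noise variable is counted $d$ times. A precision curve $du^{d-1}$ is therefore worth $1$, which is its integral. Superposing groups of different sizes produces the polynomials in \eqref{eq:main}.

\section{Combining training sizes via weighted cross-validation}\label{sec:method}

\subsection{An envelope criterion for learning curves}

Call a nonnegative Borel measure $\nu$ on $[0,1]$ \emph{feasible} if
\begin{equation}\label{eq:feas}
\int_0^1 d\,u^{d-1}\,\nu(\mathrm du)\le1\qquad(d=1,2,\ldots),
\end{equation}
with the convention $0^0=1$. Thus no moment of $\nu$ exceeds the corresponding moment of the uniform distribution. Lebesgue measure and the unit mass at $1/2$ are both feasible. We use $\nu$ to allocate weight to training fractions, and the best allocation is dual to the envelope in \eqref{eq:main}.

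\begin{lemma}\label{lem:dual}
For every continuous $r\ge0$, we have $I(r)=\max\{\int r\,\mathrm d\nu:\nu\text{ feasible}\}$.
\end{lemma}

\subsection{Cross-validated estimators with several training sizes}

For $T\subset\{1,\ldots,n\}$, let $\widehat b_T$ be trained on the observations in $T$, taken in the order of their indices. Let $H_i$ denote \eqref{eq:H} evaluated at $O_i$. For $m\le n-1$, averaging the hold-out estimator over all training sets of size $m$ gives
\[
\widehat\psi_m=\ave_{|T|=m}\frac1{n-m}\sum_{i\notin T}H_i(\widehat b_T)
=\frac1n\sum_{i=1}^n\ \ave_{|T|=m,\ i\notin T}H_i(\widehat b_T).
\]
Take nonnegative numbers $\nu_0,\ldots,\nu_{n-1}$ such that
\begin{equation}\label{eq:feasn}
\sum_{m=0}^{n-1}\nu_m\,d\Big(\frac m{n-1}\Big)^{d-1}\le1\quad(d=1,2,\ldots),
\qquad I_n=\sum_{m=0}^{n-1}\frac{\nu_m}{\bar e_m}>0 .
\end{equation}
Our estimator is
\begin{equation}\label{eq:est}
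\widehat\psi=\sum_{m=0}^{n-1}w_m\widehat\psi_m,\qquad w_m=\frac{\nu_m}{\bar e_mI_n}.
\end{equation}
Under Assumption~\ref{as:curve}, we take a maximizer $\nu$ in Lemma~\ref{lem:dual} and set
\begin{equation}\label{eq:round}
m(u)=\max\{m_n,\lfloor(n-1)u\rfloor\},\qquad
\nu_m=\frac{\nu\{u:m(u)=m\}}{1+2m_n/(n-1)} .
\end{equation}

\begin{remark}
If $\widehat\psi_m$ is replaced by an average over $S$ independent, uniformly drawn training sets, its variance becomes $\{V(P)+\gamma e_m(P)\}/\{S(n-m)\}+(1-1/S)\var(\widehat\psi_m)$. This follows by conditioning on the data. At a fixed training fraction below one, the change is $o(\epsilon_n/n)$ as soon as $S\epsilon_n\to\infty$.
\end{remark}

\section{Theoretical results}\label{sec:theory}

\subsection{Risk bound of the proposed estimator}

The upper bound requires no stability of the learner.

\begin{lemma}\label{lem:upper}
Let $n\ge2$ and suppose that \eqref{eq:feasn} holds. For every learner $\cL$ and every $P\in\cM(\cL,\bar e)$, the estimator \eqref{eq:est} is unbiased and $n\var(\widehat\psi)\le V(P)+\gamma/I_n$.
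\end{lemma}

\subsection{A lower bound for all estimators}

The next theorem makes the picture in Section~\ref{sec:challenge} rigorous. It is nonasymptotic, and its constant does not depend on the scale of $f$.

\begin{theorem}\label{thm:lower}
Let $D\ge1$ be an integer and let $\Lambda\ge1$. There is a constant $C$, depending only on $\pi,v,\sigma^2,D$ and $\Lambda$, with the following property. Let $n\ge2$ and $0<\rho\le1$. Let $f\in\cF$ have degree less than $D$, with $f(0)\ge(1+1/\Lambda)/v$ and $f(1)\le\Lambda f(0)$. If
\begin{equation}\label{eq:room}
\bar e_m\ge\frac1{f(m/n)}+C\Big\{\frac1n+\min\Big(\rho^2,\frac1m\Big)\Big\}\qquad(m=0,\ldots,n),
\end{equation}
then
\[
nR_n(\bar e)\ge V_0+\frac{\gamma}{\int_0^1f}-\frac C{n\rho^2}.
\]
\end{theorem}

The learner in the proof is deterministic and symmetric in its training observations. The parameter $\rho$ controls the range over which $\psi$ varies.

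\subsection{The exact minimax risk}

By Lemma~\ref{lem:dual}, the two bounds meet for every precision curve.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and \ref{as:curve},
\[
nR_n(\bar e)=V_0+\frac{\gamma\,\epsilon_n}{I(r)}+o(\epsilon_n).
\]
The estimator given by \eqref{eq:est} and \eqref{eq:round} attains this value, uniformly over learners.
\end{theorem}

In case (a), the theorem gives the exact second-order term. In case (b), it gives the exact leading constant. For the usual nonparametric rates, the cutoff $m_n$ is unnecessary and the remainder can be sharpened.

\begin{theorem}\label{thm:power}
Suppose that Assumption~\ref{as:model} holds, that $\bar e_0=\infty$, and that $\bar e_m=cm^{-\beta}$ for $1\le m\le n$, with fixed $c>0$ and $0<\beta<1$. Then
\[
R_n(\bar e)=\frac{V_0}n+\frac{2^\beta\gamma c}{n^{1+\beta}}+O(n^{-2}),
\]
and $\widehat\psi_{\lfloor(n-1)/2\rfloor}$ attains this expansion.
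\end{theorem}

A learner trained on a separate sample of size $n$ would give the same expression without the factor $2^\beta$. When one sample must serve both purposes, no estimator can remove this factor for all learners.

\subsection{The cost of selecting one learner or one training size}\label{sec:library}

Now consider a library $\cL_1,\ldots,\cL_L$, where $\cL_l$ obeys bounds $\bar e^{\,l}$. Suppose that these satisfy Assumption~\ref{as:curve}(a), with curves $r_l$ and common $\epsilon_n$ and $m_n$. A \emph{procedure} maps a library and a sample to an estimate. Its \emph{excess risk} is $n$ times its worst-case mean squared error, minus $V_0$. The worst case is over libraries and laws that obey the bounds and Assumption~\ref{as:model}.

Call a procedure \emph{restricted} if, for each $n$, it depends on the library only through one prespecified learner, or only through the maps of the $L$ learners at one prespecified training size. The prespecified choice may use the curves. With training sets of a common size and any fixed collection of propensity learners, the selector of \citet{ctt} is restricted in the second sense. So is every variant of it that changes the pseudo-risk or the number of splits.

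\begin{theorem}\label{thm:library}
In this setting, with $L$ fixed, the following statements hold.
\begin{enumerate}
\item[(i)] The infimum of the excess risk over all procedures is $\{1+o(1)\}\gamma\epsilon_n/I(\max_lr_l)$. Some procedure that uses one prespecified learner comes within a factor $L+o(1)$ of it.
\item[(ii)] For each $\delta\in(0,1)$, there are nondecreasing curves $r_1,\ldots,r_L$ such that, for all large $n$, the excess risk of every restricted procedure is at least $L-\delta$ times this infimum.
\end{enumerate}
\end{theorem}

The gain in (ii) comes from using each learner at the training sizes where it is best. The contributions of learners whose precision rises at well-separated sizes nearly add.

\section{Examples}\label{sec:examples}

\begin{lemma}\label{lem:examples}
Let $r\ge0$ be continuous.
\begin{enumerate}
\item[(i)] If $r$ is nondecreasing, then $\int_0^1r\le I(r)\le\mathrm e\int_0^1r$.
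\item[(ii)] If $r$ is a power series on $[0,1]$ with nonnegative coefficients, then $I(r)=\int_0^1r$, and Lebesgue measure is optimal.
\item[(iii)] If $r$ is nondecreasing and concave, then $I(r)=r(1/2)$, and the unit mass at $1/2$ is optimal.
\item[(iv)] If $r(u)=u^\beta$ with $\beta>0$, put $j=\lceil\beta\rceil$ and $t=j/(j+1)$. Then $I(r)=t^{\beta-j+1}/j$, and a point mass at $t$ is optimal.
\end{enumerate}
\end{lemma}

In case (ii), the optimal estimator corresponds to progressive validation with weights proportional to precision, averaged over orderings of the sample. In case (iii), $\widehat\psi_{\lfloor(n-1)/2\rfloor}$ is optimal and needs no knowledge of $r$. Table~\ref{tab} evaluates these formulas.

\begin{table}[h]
\centering
\caption{Coefficient of $\gamma\epsilon_n$ in the risk bound for four precision curves. The first numerical column requires a separate training sample of size $n$.}\label{tab}
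\medskip
\begin{tabular}{lcccc}
 & Separate sample & Half splits & Progressive & Minimax\\
$r(u)$ & $1/r(1)$ & $1/r(1/2)$ & $1/\int r$ & $1/I(r)$\\[2pt]
$u^{1/2}$ & 1 & 1.41 & 1.50 & 1.41\\
$u$ & 1 & 2.00 & 2.00 & 2.00\\
$u^{3/2}$ & 1 & 2.83 & 2.50 & 2.45\\
$\exp\{5(u-1)\}$ & 1 & 12.18 & 5.03 & 5.03
\end{tabular}
\end{table}

\section{Scope of the results}\label{sec:scope}

The theorems describe what follows from a learning curve alone. The least favorable learner is artificial: it decodes information stored in the covariate and in the low-order digits of the outcomes of both arms. Its outcomes are approximately Gaussian, and so are not uniformly bounded. We do not claim the same constant for binary outcomes, for settings in which control outcomes are unrecorded, or for any particular learner used in practice. The lower bound shows that a better guarantee must use some such additional structure.

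The lower bound remains valid in any larger model, including one with an unknown propensity score. The upper bound then acquires a product bias term, and we have not determined the sharp constant. We also leave open whether one estimator can attain Theorem~\ref{thm:main} for all curves without knowing $r$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:dual}}

Every $f\in\cF$ can be written as $f(u)=\sum_dc_d\,d\,u^{d-1}$ with $c_d\ge0$, and then $\int_0^1f=\sum_dc_d$. If $f\ge r$ and $\nu$ is feasible, then $\int r\,\mathrm d\nu\le\int f\,\mathrm d\nu\le\sum_dc_d$. Hence $\int r\,\mathrm d\nu\le I(r)$.

Define $I(g)$ by the formula in \eqref{eq:main} for every $g\in C[0,1]$. Since $\cF$ is a convex cone containing the nonnegative constants, $I$ is finite, nonnegative and sublinear. By the Hahn--Banach theorem, there is a linear functional $J\le I$ with $J(r)=I(r)$. If $g\le0$, then $J(g)\le I(g)=0$. Thus $J$ is positive, and by the Riesz representation theorem it is integration against a nonnegative measure $\nu$. This measure is feasible because $J(du^{d-1})\le I(du^{d-1})\le1$. \qed

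\subsection{Proof of Lemma~\ref{lem:upper}}

Sums over $m$ are restricted to $w_m>0$. Given $m$ and $i$, we write $\ave_T$ for the average over sets of size $m$ that exclude $i$. Put $g_{i,T}=\xi_i\{b(X_i)-\widehat b_T(X_i)\}$. By \eqref{eq:H},
\[
\widehat\psi-\psi=\frac1n\sum_j\{H_j(b)-\psi\}+G,\qquad
G=\frac1n\sum_mw_m\sum_i\ave_Tg_{i,T}.
\]
We have $E(g_{i,T}\mid O_j,\,j\ne i)=0$, which proves unbiasedness, and $E(g_{i,T}^2)=\gamma e_m(P)$.

The first identity also shows that $g_{i,T}$ is uncorrelated with $H_j(b)$ for $j\ne i$. For $j=i$, write $H_i(b)=b(X_i)+A_i\{Y_i^1-b(X_i)\}/\pi$. The first summand is uncorrelated with $g_{i,T}$ because $\xi_i$ is centered and independent of $X_i$ and the training data. The second has mean zero given $X_i$, $A_i$ and the training data. Hence $n\var(\widehat\psi)=V(P)+nE(G^2)$.

Let $g_{i,T}=\sum_Bg_{i,T,B}$ be the Hoeffding decomposition, indexed by $B\subset\{1,\ldots,n\}$. Components with different indices $B$ are orthogonal. Since $g_{i,T}$ depends only on the observations in $T\cup\{i\}$ and integrates to zero over $O_i$, its component vanishes unless $i\in B\subset T\cup\{i\}$. For $|B|=d$ and $i\in B$,
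\[
\ave_T1(B\setminus\{i\}\subset T)=\binom m{d-1}\Big/\binom{n-1}{d-1}\le\Big(\frac m{n-1}\Big)^{d-1}.
\]
By the Cauchy--Schwarz inequality, the component $G_B$ of $G$ satisfies
\[
n^2G_B^2\le\Big\{\sum_m\nu_m\sum_{i\in B}\ave_T1(B\setminus\{i\}\subset T)\Big\}
\Big\{\sum_m\frac{w_m^2}{\nu_m}\sum_i\ave_Tg_{i,T,B}^2\Big\}.
\]
The first factor is at most $1$ by \eqref{eq:feasn}. Taking expectations and summing over $B$ gives
\[
nE(G^2)\le\gamma\sum_m\frac{w_m^2e_m(P)}{\nu_m}\le\frac{\gamma}{I_n^2}\sum_m\frac{\nu_m}{\bar e_m}=\frac\gamma{I_n},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $f(u)=\sum_{d=1}^Dc_d\,d\,u^{d-1}$, so that $c_1=f(0)$. Constants $C_1,C_2,\ldots$ depend only on $\pi,v,\sigma^2,D$ and $\Lambda$. We use an auxiliary integer $M>n$, which tends to infinity with $n$, $f$ and $\rho$ fixed. Terms written $O(1/M)$ may depend on these fixed quantities.

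\medskip\noindent\emph{Step 1: a random law.}
Call the elements of $\{1,\ldots,M\}$ labels. Put
\[
v_0=(1-1/n)v,\quad \sigma_0^2=(1-1/n)\sigma^2,\quad
q_1=c_1-\frac1v,\quad q_d=\frac{d!\,c_d}{(\gamma n)^{d-1}}\quad(2\le d\le D).
\]
Then $q_1\ge1/(\Lambda v)$. A set $B$ of labels is \emph{active} if $1\le|B|\le D$ and $q_{|B|}>0$. In particular, every singleton is active. Draw the following variables independently:
\begin{itemize}
\item $\mu$ and $\theta$, each with density $15(1-t^2/\rho^2)^2/(16\rho)$ on $[-\rho,\rho]$;
\item $\zeta_x\sim N(0,v_0)$ for each label $x$;
\item $W_B\sim N(0,1/q_{|B|})$ for each active $B$;
\item a \emph{key} $U_{B,x,\alpha,y}$, uniform on $[0,1)$, for each active $B$, each $x\in B$, each treatment pattern $\alpha\in\{0,1\}^{B\setminus\{x\}}$, and each $y\in B\setminus\{x\}$.
\end{itemize}
The density of $\mu$ and $\theta$ is continuously differentiable on the line and has Fisher information $10/\rho^2$ for location. Set $a_x=\theta+\zeta_x$ and $\tau=\mu+\theta$. With $\Phi$ the standard normal distribution function, define \emph{messages} and \emph{ciphertexts} by
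\begin{align*}
Z_{B,x,\alpha}&=a_x\prod_{y\in B\setminus\{x\}}(\alpha_y/\pi-1)-W_B,\\
\Gamma_{B,x,\alpha}&=\Phi(Z_{B,x,\alpha})+\sum_{y\in B\setminus\{x\}}U_{B,x,\alpha,y}\pmod 1 .
\end{align*}
For a singleton, the product is $1$ and there is no key.

Fix Borel injections from the relevant Euclidean spaces into $[0,1)$; their images and inverses are Borel. Let $X(x)$ encode the label $x$ together with all ciphertexts whose second index is $x$. For $s\in\{0,1\}$, let $K(y,s)$ encode, in a fixed order, all keys $U_{B,x,\alpha,y}$ with last index $y$ and $\alpha_y=s$. If there are none, set $K(y,s)=0$.

Given these variables, define $P$ as follows. Draw independently a uniform label $\ell$, a treatment $A\sim\text{Bernoulli}(\pi)$ and a noise variable $\eta\sim N(0,\sigma_0^2)$, and set
\[
X=X(\ell),\qquad
Y^1=\frac{\lfloor M(\mu+a_\ell+\eta)\rfloor+K(\ell,1)}M,\qquad
Y^0=\frac{K(\ell,0)}M .
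\]
The covariate determines $\ell$, and the fractional part of $MY$ is $K(\ell,A)$. Also $|Y^1-\mu-a_\ell-\eta|\le1/M$. Consequently,
\begin{equation}\label{eq:close}
|b\{X(x)\}-\mu-a_x|\le1/M,\qquad E\{\var(Y^1\mid X)\}\le(\sigma_0+1/M)^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the learner.}
Given $m$ training observations and a covariate value, the learner reads the $m+1$ labels. It returns $0$ if these are not distinct or if the input cannot be decoded. Otherwise, let $T$ be the set of training labels and $x$ the new label. For $B\subset T$, write $\xi_B=\prod_{y\in B}\xi_y$, where $\xi_y$ belongs to the observation with label $y$.

Consider an active $B$ with $x\in B\subset T\cup\{x\}$, and let $\alpha$ be the observed treatment pattern on $B\setminus\{x\}$. The ciphertext $\Gamma_{B,x,\alpha}$ is in the new covariate, and all its keys are in the training outcomes. The learner therefore recovers
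\[
Z_{B,x}=a_x\xi_{B\setminus\{x\}}-W_B .
\]
It also reads $Z_{\{y\},y}=a_y-W_{\{y\}}$ from each training covariate.

Let $\widehat\theta$ be the average of $Z_{\{y\},y}$ over $y\in T$, clipped to $[-\rho,\rho]$. Let $\widehat\tau$ be the training average of $AY/\pi$, clipped to $[-2\rho,2\rho]$. Both are $0$ if $m=0$. With sums over active $B$ such that $x\in B\subset T\cup\{x\}$, put
\[
Q=\sum_Bq_{|B|}\xi_{B\setminus\{x\}}^2,\qquad F=\frac1v+Q .
\]
The learner returns
\[
\widehat b=\widehat\tau+\frac1F\Big(\sum_Bq_{|B|}\xi_{B\setminus\{x\}}Z_{B,x}-Q\widehat\theta\Big).
\]
This map depends on $n,M,f,\rho,\pi$ and $v$, but not on the variables drawn in Step 1.

\medskip\noindent\emph{Step 3: the error of the learner.}
Fix $m\le n$, distinct labels, and $(\mu,\theta)$. Expectations in this step are over all remaining variables. Direct substitution gives
\begin{equation}\label{eq:err}
\widehat b-\mu-a_x=\Big\{\widehat\tau-\tau-\frac QF(\widehat\theta-\theta)\Big\}
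-\frac1F\Big(\frac{\zeta_x}v+\sum_Bq_{|B|}\xi_{B\setminus\{x\}}W_B\Big).
\end{equation}
The term in braces involves neither $\zeta_x$ nor any $W_B$ with $x\in B$. Given the treatments, the second term is therefore independent of the first. It has mean zero and variance $(v_0/v^2+Q)/F^2\le1/F$.

The term in braces is at most $6\rho$ in absolute value. For $m\ge1$, clipping cannot increase the errors of $\widehat\theta$ and $\widehat\tau$, so
\[
E\{(\widehat\theta-\theta)^2\}\le\frac{(1+\Lambda)v}m,\qquad
E\{(\widehat\tau-\tau)^2\}\le\frac{2(4+v+\sigma^2)}{\pi m}+\frac2{\pi^2M^2}.
\]
Since $M>m$, the term in braces has second moment at most $C_1\min(\rho^2,1/m)$.

It remains to bound $E(1/F)$. With $(m)_k=m(m-1)\cdots(m-k+1)$, we have
\[
F=c_1+\sum_{d=2}^{\min(D,m+1)}d\,c_d\,\frac{(m)_{d-1}}{n^{d-1}}\,\Xi_{d-1},
\qquad \Xi_k=\ave_{B\subset T,\ |B|=k}\frac{\xi_B^2}{\gamma^k}.
\]
Each $\Xi_k$ is a U-statistic with a bounded kernel, mean $1$ and variance at most $C_2/m$. Moreover, $0\le m^k-(m)_k\le k^2n^{k-1}$ for $k\ge1$. Writing $f_m=f(m/n)$, we obtain
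\[
0\le f_m-E(F)\le D^2f(1)/n,\qquad E\{(F-f_m)^2\}\le C_3f(1)^2/n .
\]
Both $F$ and $f_m$ are at least $c_1$, while $c_1\ge1/v$ and $f(1)\le\Lambda c_1$. The identity
\[
\frac1F=\frac1{f_m}+\frac{f_m-F}{f_m^2}+\frac{(f_m-F)^2}{f_m^2F}
\]
now gives $E(1/F)\le1/f_m+C_4/n$. Altogether,
\begin{equation}\label{eq:mse}
E\{(\widehat b-\mu-a_x)^2\}\le\frac1{f(m/n)}+\frac{C_4}n+C_1\min\Big(\rho^2,\frac1m\Big).
\end{equation}

\medskip\noindent\emph{Step 4: the random law belongs to the model.}
The quantity $e_m(P)$ is an average of $M^{m+1}$ terms, one for each tuple of labels. Each term is the squared prediction error averaged over treatments and outcome noise. Apart from $(\mu,\theta)$, it depends only on $\zeta_y$ and $K(y,1)$ for labels $y$ in the tuple, and on $W_B$ for sets $B$ contained in the tuple. Given $(\mu,\theta)$, terms belonging to disjoint tuples are thus independent. Their second moments are bounded uniformly in $M$ and $(\mu,\theta)$, by \eqref{eq:close}, \eqref{eq:err} and the finiteness of Gaussian fourth moments.

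Only a fraction $O(1/M)$ of the tuples contain a repeated label, and only a fraction $O(1/M)$ of the pairs of tuples intersect. Hence, uniformly in $(\mu,\theta)$, the conditional variance of $e_m(P)$ is $O(1/M)$, and its conditional mean is at most the right side of \eqref{eq:mse} plus $O(1/M)$. Take $C\ge\max(C_1,C_4+1)$ in \eqref{eq:room}, which leaves a margin of $1/n$. Chebyshev's inequality and a union bound show that $e_m(P)\le\bar e_m$ for all $m\le n$, with probability tending to one as $M\to\infty$.

By \eqref{eq:close} and the law of large numbers, $\var_P\{b(X)\}\to v_0<v$ and $\psi(P)-\tau\to0$ in probability. Also $(\sigma_0+1/M)^2\le\sigma^2$ for large $M$. Thus, for each $\delta\in(0,1)$, the event
\begin{equation}\label{eq:good}
\mathcal G=\{P\in\cM(\cL,\bar e),\ |\psi(P)-\tau|\le\delta\}
\end{equation}
has probability tending to one.

\medskip\noindent\emph{Step 5: what the sample reveals.}
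Draw $P$ as in Step 1, without conditioning on $\mathcal G$, and then draw $n$ observations from it. Their labels are distinct with probability $1-O(1/M)$. Condition on any such labels, rename them $1,\ldots,n$, and condition on the treatments. Let
\[
\omega=\big(\mu,\ \theta,\ (\zeta_i)_{i\le n},\ (\eta_i)_{i\le n},\ (W_B)_{B\subset\{1,\ldots,n\}\text{ active}}\big).
\]
Its coordinates are independent, and its density $p$ does not depend on the treatments. Let $\mathcal D(\omega)$ be the list of the numbers
\[
\mu+a_i+\eta_i\quad(A_i=1),\qquad
a_i\xi_{B\setminus\{i\}}-W_B\quad(i\in B\subset\{1,\ldots,n\},\ B\text{ active}).
\]

The sample is determined by three collections: the integer parts of $MY_i$, the keys encoded in $K(i,A_i)$, and the ciphertexts $\Gamma_{B,i,\alpha}$, for $i\le n$. The integer parts are functions of $\mathcal D(\omega)$. The observed keys are uniform and independent of $\omega$. If $B\subset\{1,\ldots,n\}$ and $\alpha$ is the realized pattern, then $\Gamma_{B,i,\alpha}$ is a function of $\mathcal D(\omega)$ and the observed keys.

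Every other ciphertext in the sample contains a key $U_{B,i,\alpha,y}$ for which either $y$ is not a sampled label or $\alpha_y\ne A_y$. That key is unobserved and occurs in no other ciphertext. These remaining ciphertexts are therefore independent uniform variables, jointly independent of $\omega$ and the observed keys. It follows that any estimator is a function of $\mathcal D(\omega)$ and of auxiliary variables that are independent of $\omega$.

\medskip\noindent\emph{Step 6: a direction that the sample cannot see.}
Put $h=1/\int_0^1f=1/\sum_dc_d$, so that $h\le v$. Define a vector $\dot\omega$, depending only on the treatments, by
\[
\dot\mu=\gamma h+\frac{\sigma^2}\pi,\qquad\dot\theta=v,\qquad
\dot\zeta_i=-v-h\xi_i,\qquad\dot\eta_i=-\frac{A_i\sigma^2}\pi,\qquad\dot W_B=-h\xi_B .
\]
Along this direction, $a_i$ changes at rate $-h\xi_i$. Since $\xi_i=\gamma$ for treated units, $\mathcal D(\omega+s\dot\omega)=\mathcal D(\omega)$ for every real $s$. On the other hand, $\tau$ changes at rate
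\[
\Delta=\dot\mu+\dot\theta=V_0+\gamma h .
\]

Let $\mathcal S=-\dot\omega^{\mathrm T}\nabla p(\omega)/p(\omega)$, and let $\widetilde\psi$ be a bounded estimator. For fixed treatments and auxiliary variables, $\int\widetilde\psi\,p(\omega-s\dot\omega)\,\mathrm d\omega$ does not depend on $s$, whereas $\int\tau\,p(\omega-s\dot\omega)\,\mathrm d\omega=s\Delta$. The density $p$ is continuously differentiable with an integrable gradient, so its translates are differentiable in $L^1$. Also, $\tau$ is bounded on their supports for $|s|\le1$. Differentiating at $s=0$ and then averaging over the auxiliary variables and the treatments yields
\[
E\{(\tau-\widetilde\psi)\mathcal S\}=\Delta .
\]

The scores of the coordinates of $\omega$ are independent and centered. Averaging over the treatments gives
\[
E(\mathcal S^2)=\frac{10(\dot\mu^2+\dot\theta^2)}{\rho^2}
+\frac{n(v^2+\gamma h^2)}{v_0}+\frac{n\sigma^4}{\pi\sigma_0^2}
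+h^2\sum_{d=1}^D\binom nd\gamma^dq_d .
\]
By the definition of $q_d$, the last sum is at most $n\gamma(\sum_dc_d-1/v)=n\gamma(1/h-1/v)$. Therefore
\[
E(\mathcal S^2)\le\frac{C_5}{\rho^2}+\frac{n^2}{n-1}\Big\{v+\frac{\gamma h^2}v+\frac{\sigma^2}\pi+\gamma h^2\Big(\frac1h-\frac1v\Big)\Big\}
\le n\Delta+\frac{C_6}{\rho^2},
\]
because the expression in braces equals $\Delta\le V_0+\gamma v$ and $n^2/(n-1)\le n+2$. By the Cauchy--Schwarz inequality, conditionally on distinct labels,
\begin{equation}\label{eq:bayes}
E\{(\widetilde\psi-\tau)^2\}\ge\frac{\Delta^2}{n\Delta+C_6/\rho^2}\ge\frac\Delta n-\frac{C_6}{n^2\rho^2}.
\end{equation}

\medskip\noindent\emph{Step 7: conclusion.}
Take any estimator, and let $\widetilde\psi$ be its value clipped to $[-3,3]$. On the event \eqref{eq:good}, we have $|\psi(P)|\le3$, so clipping does not increase the loss. On that event also $(\widetilde\psi-\tau)^2\le\{\widetilde\psi-\psi(P)\}^2+11\delta$, and $(\widetilde\psi-\tau)^2\le25$ always. The maximal risk of the original estimator over $\cM(\cL,\bar e)$ is therefore at least
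\[
E\{(\widetilde\psi-\tau)^2\}-11\delta-25\pr(\mathcal G^c).
\]
Apply \eqref{eq:bayes} on the event of distinct labels. The resulting bound does not depend on the estimator, so it is a lower bound on $R_n(\bar e)$ for every $M$. Let $M\to\infty$ and then $\delta\to0$. The theorem follows with $C=\max(C_1,C_4+1,C_6)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For the upper bound, put $\delta_n=m_n/(n-1)$, which is at most $1/2$ for large $n$. Then $m(u)/(n-1)\le\max(u,\delta_n)$. The total mass of $\nu$ is at most $1$, and for $d\ge2$,
\[
\int d\max(u,\delta_n)^{d-1}\,\nu(\mathrm du)\le1+d\delta_n^{d-1}\le1+2\delta_n .
\]
Thus the numbers in \eqref{eq:round} satisfy the constraints in \eqref{eq:feasn}. Since $m(u)/n\to u$ uniformly and $r$ is continuous, $\epsilon_nI_n\to\int r\,\mathrm d\nu=I(r)$, which is positive because $I(r)\ge\int_0^1r$. Lemma~\ref{lem:upper} gives the upper bound.

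For the lower bound, fix $\delta>0$ and choose $g\in\cF$ with $g\ge r+\delta$ and $\int_0^1g\le I(r)+2\delta$. Put $f=g/\epsilon_n$ and $\rho=1$. In case (a) we have $f(0)\to\infty$, and in case (b) we have $f(0)\ge1/v+\delta$. The conditions on $f$ in Theorem~\ref{thm:lower} therefore hold for large $n$, with fixed $D$ and $\Lambda$. For $m\ge m_n$,
\[
\bar e_m-\frac1{f(m/n)}\ge\frac{\epsilon_n\delta}{g(1)^2},
\]
which eventually exceeds $2C/m_n$. Hence \eqref{eq:room} holds, and
\[
nR_n(\bar e)\ge V_0+\frac{\gamma\epsilon_n}{I(r)+2\delta}-\frac Cn .
\]
Since $1/n=o(\epsilon_n)$ and $\delta$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

A unit mass at $m=\lfloor(n-1)/2\rfloor$ satisfies \eqref{eq:feasn} for $n\ge3$, because $d2^{1-d}\le1$. Lemma~\ref{lem:upper} then gives $nR_n(\bar e)\le V_0+\gamma c(n/2)^{-\beta}+O(n^{-1-\beta})$.

For the lower bound, let $g(u)=c^{-1}(n/2)^\beta(1-\beta+2\beta u)$. This is the tangent at $1/2$ to the concave function $(nu)^\beta/c$, so $1/g(m/n)\le cm^{-\beta}$. Let $C$ be the constant of Theorem~\ref{thm:lower} for $D=2$ and $\Lambda=(1+\beta)/(1-\beta)$. Choose constants $\delta,\rho\in(0,1]$ and $\kappa$ such that
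\[
(2\delta)^\beta\le\frac{1-\beta}3,\qquad C\rho^{2(1-\beta)}\le\frac c3,\qquad \frac{c\kappa}4\ge C\Big(1+\frac1\delta\Big).
\]
Put $f=(1+\kappa n^{\beta-1})g$. Then $f(1)=\Lambda f(0)$ and $f(0)\to\infty$. We verify \eqref{eq:room} for large $n$.

If $1\le m\le\delta n$, each of the three terms on its right side is at most $cm^{-\beta}/3$. For the first, use $1/f\le1/g(0)$ and the choice of $\delta$. For the second, use $\beta<1$. For the third, use $\min(\rho^2,1/m)\le\rho^{2(1-\beta)}m^{-\beta}$.

If $m>\delta n$, then $g\le2n^\beta/c$ and $\kappa n^{\beta-1}\le1$ give
\[
\frac1{f(m/n)}\le\frac1{g(m/n)}-\frac{c\kappa}{4n}\le cm^{-\beta}-C\Big(\frac1n+\frac1m\Big).
\]
Thus \eqref{eq:room} holds. Since $1/\int_0^1f=c(n/2)^{-\beta}+O(1/n)$, Theorem~\ref{thm:lower} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:library}}

(i) Let $\bar e=\min_l\bar e^{\,l}$, which corresponds to the curve $\max_lr_l$. From any library, form one learner by using at each training size the member with the smallest bound. This learner obeys $\bar e$. Conversely, $L$ copies of a learner that obeys $\bar e$ form an admissible library. The first claim now follows from Theorem~\ref{thm:main}. Adding polynomial majorants shows that $I(\max_lr_l)\le\sum_lI(r_l)\le L\max_lI(r_l)$, which gives the second claim.

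(ii) We first show that a restricted procedure has worst-case risk at least $\min_lR_n(\bar e^{\,l})$. Suppose that it uses only the $l$th learner. Given any $\cL$ and $P\in\cM(\cL,\bar e^{\,l})$, put $\cL_l=\cL$ and let the other learners always return the regression function of $P$. This library obeys all the bounds at $P$. The output does not depend on the added learners, so it is an estimator determined by $\cL$ alone. Its worst-case risk is thus at least $R_n(\bar e^{\,l})$.

Suppose instead that the procedure uses only the training size $m$. Choose $l$ to minimize $\bar e^{\,l}_m$. Given $\cL$ and $P\in\cM(\cL,\bar e^{\,l})$, let every member of the library agree with $\cL$ at size $m$ and return the regression function of $P$ at all other sizes. The same argument applies.

Now take an integer $k\ge2$ and set $r_l(u)=d_lu^{d_l-1}$ with $d_l=k^{2l}$. Then $I(r_l)=1$. By Theorem~\ref{thm:main}, every restricted procedure has excess risk at least $\{1+o(1)\}\gamma\epsilon_n$. The intervals $[1-k^{1-2l},1-k^{-1-2l}]$ have disjoint interiors, and the integral of $r_l$ over the $l$th interval is
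\[
\Big(1-\frac1{kd_l}\Big)^{d_l}-\Big(1-\frac k{d_l}\Big)^{d_l}\ge1-\frac1k-\mathrm e^{-k}.
\]
Hence $I(\max_lr_l)\ge\int_0^1\max_lr_l\ge L(1-1/k-\mathrm e^{-k})$, which exceeds $L-\delta$ for large $k$. Part (i) completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:examples}}

(i) The lower bound is immediate. For $t\in[0,1)$, choose $d$ with $(d-1)/d\le t\le d/(d+1)$. On this interval, $dt^{d-1}(1-t)$ is decreasing, so it is at least $\{d/(d+1)\}^d\ge1/\mathrm e$. For feasible $\nu$, condition \eqref{eq:feas} therefore gives $\nu([t,1])\le1/(dt^{d-1})\le\mathrm e(1-t)$. Each nonempty set $\{r>s\}$ is an interval of positive length ending at $1$. Integrating over $s$ gives $\int r\,\mathrm d\nu\le\mathrm e\int_0^1r$, and Lemma~\ref{lem:dual} applies.

(ii) Truncate the series and add the sum of the omitted coefficients to the constant term. This gives majorants in $\cF$ whose integrals tend to $\int_0^1r$.

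(iii) A supporting line at $1/2$ has nonnegative slope and intercept, lies above $r$, and has integral $r(1/2)$. The unit mass at $1/2$ is feasible and attains this value.

(iv) Put $s=\beta-j+1\in(0,1]$. Concavity of $u^s$ gives $u^\beta\le t^su^{j-1}(1-s+su/t)$. The right side belongs to $\cF$ and has integral $t^s/j$. The sequence $dt^{d-1}$ is maximized at $d=j$, so the mass $1/(jt^{j-1})$ at $t$ is feasible, and it attains $t^s/j$. \qed

\begin{thebibliography}{99}

\bibitem[arXiv:2612.43100(2027)]{onemore}
arXiv:2612.43100 (2027). One more fit can eliminate variance overestimation in cross-validated model comparison. Preprint.

\bibitem[Balakrishnan et al.(2023)]{bkw}
Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Bayle et al.(2020)]{bayle}
Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{Advances in Neural Information Processing Systems}, 33.

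\bibitem[Blum et al.(1999)]{bkl}
Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. \emph{Proceedings of the Twelfth Annual Conference on Computational Learning Theory}, 203--208.

\bibitem[Chernozhukov et al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21, C1--C68.

\bibitem[Cui and Tchetgen Tchetgen(2024)]{ctt}
Cui, Y. and Tchetgen Tchetgen, E. (2024). Selective machine learning of doubly robust functionals. \emph{Biometrika}, 111, 517--535. arXiv:1911.02029.

\bibitem[Dalalyan et al.(2006)]{dgt}
Dalalyan, A. S., Golubev, G. K., and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{The Annals of Statistics}, 34, 169--201.

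\bibitem[Efron and Stein(1981)]{es}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{The Annals of Statistics}, 9, 586--596.

\bibitem[Fava(2025)]{fava25}
Fava, B. (2025). Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957.

\bibitem[Fava(2026)]{fava26}
Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

\bibitem[Gill and Levit(1995)]{gl}
Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.

\bibitem[Gu(2026)]{gu}
Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

\bibitem[Gu et al.(2026)]{gycf}
Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

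\bibitem[Hahn(1998)]{hahn}
Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66, 315--331.

\bibitem[Hardt and Ullman(2014)]{hu}
Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. \emph{Proceedings of the 55th IEEE Symposium on Foundations of Computer Science}, 454--463.

\bibitem[Hu and Simchi-Levi(2026)]{hs}
Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

\bibitem[Jiang et al.(2022)]{jmss}
Jiang, K., Mukherjee, R., Sen, S., and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

\bibitem[Jin and Syrgkanis(2024)]{js}
Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

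\bibitem[Luedtke and van der Laan(2016)]{lv}
Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{The Annals of Statistics}, 44, 713--742.

\bibitem[Nachum et al.(2025)]{nuw}
Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554.

\bibitem[Robins et al.(1994)]{rrz}
Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.

\bibitem[Shamir(1979)]{shamir}
Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM}, 22, 612--613.

\bibitem[Velez(2024)]{velez}
Velez, A. (2024). On the asymptotic properties of debiased machine learning estimators. arXiv:2411.01864.

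\bibitem[Wager et al.(2016)]{wdtt}
Wager, S., Du, W., Taylor, J., and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proceedings of the National Academy of Sciences}, 113, 12673--12678.

\bibitem[Wu and Gagnon-Bartsch(2018)]{wg}
Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. \emph{Evaluation Review}, 42, 458--488.

\end{thebibliography}

\end{document}
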